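# Weight Decay Makes the Mini-Block Fisher Approximation Exact in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully connected layer, the mini-block Fisher (MBF) method of Bahamou, Goldfarb and Ren discards all entries of the Fisher matrix that couple different neurons. We ask what training with MBF does to the entries it discards. For deep linear networks, idealized MBF with decoupled weight decay drives them to zero: at every fixed point, the mini-block matrix of each layer equals that layer's full Fisher matrix. With spatial averaging, the optimal fixed points attract the iterates at every depth, at a linear rate independent of the condition numbers of the inputs and the target. Without averaging, they can be unstable from depth 17 on. For two-layer linear autoencoders and small weight decay, we prove global convergence. For depths up to five, we show that the approximation becomes accurate in logarithmic time from any global minimizer of the loss.

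## 1 Introduction

Natural gradient methods for deep neural networks replace the Fisher matrix by a structured approximation. KFAC (Martens and Grosse, 2015) keeps one Kronecker-factored block per layer, and unit-wise methods (Ollivier, 2015) keep one block per neuron. MBF (Bahamou et al., 2023) also uses one block per neuron in fully connected layers. Its full implementation averages these blocks over the layer and applies decoupled weight decay.

Several justifications have been given for dropping the cross-neuron blocks. Collobert (2004) observed nearly block-diagonal Hessians, an observation that motivated MBF. Amari et al. (2019) showed that the cross-neuron entries are small in wide random networks, and Karakida and Osawa (2020) analyzed unit-wise natural gradient descent at infinite width. Dong et al. (2025) proved approximate block-diagonality at random initialization as the number of outputs grows, and attributed this within-layer structure to the architecture rather than to training. The convergence theorem of Bahamou et al. assumes that the Jacobian stays close to its initial value.

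These theorems concern networks at or near initialization. However, many weight settings represent the same function, the quality of the approximation varies among them, and the optimizer chooses one. Does MBF choose weights at which its own approximation is good?

**Our Contributions:** For deep linear networks, we show that MBF with weight decay chooses weights at which the approximation is exact (Theorem 1). This requires no large width, no large number of outputs and no distributional assumption. We then prove that the method reaches such points: locally at every depth (Theorem 2), globally at depth two (Theorem 3), and from every global minimizer at depths up to five (Theorem 4). We also obtain a weaker identity for ReLU layers (Proposition 1), and show that spatial averaging affects stability as well as memory (Proposition 2).

The closest earlier work on the mechanism is Zhang et al. (2019), who interpret decoupled weight decay as a penalty in the norm of the preconditioner. We combine their viewpoint with the gradient identity behind the balancedness of gradient descent (Arora et al., 2018; Du et al., 2018). Arditi et al. (2026) study a different mechanism, in which SGD noise selects orthogonal factorizations of the identity. Condition-free rates are known when the full layer blocks are used (Bernacchia et al., 2018; Tong et al., 2021). Theorem 2 gives such a rate, asymptotically, while inverting only the second-moment matrix of each layer's input, as in Benzing (2022).

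## 2 Notation and Definitions

***Notation.*** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product; $X^+$ is the pseudo-inverse; $\sigma_i(X)$ is the $i$th largest singular value, taken to be zero beyond the size of $X$; and $\mathbf 1$ is the vector of ones.

We consider the network $f(x)=Wx$, where $W=W_L\cdots W_1$ and $L\ge2$. It has $d$ inputs, $m$ outputs, and hidden layers of width $r\le\min(d,m)$. We use the squared error loss and assume that the empirical matrix $\Sigma=\mathbb E[xx^\top]$ is invertible. Undamped MBF commutes with the substitution $W_1\mapsto W_1\Sigma^{1/2}$. Hence we may take $\Sigma=I$ and, up to a constant,
$$\mathcal L=\tfrac12\|E\|^2,\qquad E=M-W,$$
where $M=\mathbb E[yx^\top]\Sigma^{-1/2}$ in terms of the original data. We write $\sigma_i=\sigma_i(M)$ and $\kappa=\sigma_1/\sigma_r$, and let $M_r$ be a best rank-$r$ approximation of $M$.

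**The Fisher matrix** of layer $l$, with weights ordered by output neuron, is $F_l=B_l\otimes A_l$, where
$$U_l=W_L\cdots W_{l+1},\quad V_l=W_l\cdots W_1,\quad B_l=U_l^\top U_l,\quad A_l=V_{l-1}V_{l-1}^\top .$$
Empty products are identities. The matrix $F_l$ is also the Hessian of $\mathcal L$ with respect to $W_l$.

**The mini-block Fisher matrix** is $F_l^{MB}=D_l\otimes A_l$. In the *unit-wise* variant (Algorithm 1 of Bahamou et al.), $D_l$ is the diagonal part of $B_l$. In the *averaged* variant (their Algorithm 2), $D_l=\delta_lI$, where $\delta_l$ is the mean diagonal entry of $B_l$. In both, $D_L=B_L=I$. A point is *regular* if all $A_l$ and $D_l$ are invertible.

**Idealized MBF** uses exact gradients and the true Fisher matrix, as in the analysis of Bahamou et al. We also set the damping to zero. With learning rate $\eta$ and weight decay $\gamma$, the update at a regular point is
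$$W_l\leftarrow W_l+\eta v_l,\qquad v_l=D_l^{-1}U_l^\top EV_{l-1}^+-\gamma W_l. \tag{1}$$
The *MBF flow* is $\dot W_l=v_l$. Fixed points are always understood to be regular. We put $\beta=1+\gamma$.

**The defect** of the approximation is
$$h=\sum_{l=1}^L\log\frac{\det D_l}{\det B_l}.$$
Its $l$th term is proportional to the Kullback–Leibler divergence between centered Gaussians with covariances $F_l$ and $F_l^{MB}$. Thus $h\ge0$, with equality if and only if $F_l^{MB}=F_l$ for all $l$.

## 3 Fixed Points of MBF

**Theorem 1.** *Let $\gamma>0$. For either variant, a regular point is fixed by (1) if and only if*

1. *$F_l^{MB}=F_l$ for every layer $l$, and*
2. *$\beta W$ is a sum of $r$ nonzero terms of a singular value decomposition of $M$.*

The second condition is the classical description of critical points (Baldi and Hornik, 1989), up to a shrinkage that a final rescaling removes. We call a fixed point *optimal* if $\beta W=M_r$. The first condition says that MBF and the layer-wise Fisher method precondition every vector identically. The proof is in Appendix A.

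**Comparison with other methods:** Both weight decay and the mini-block approximation are needed.

- If $\gamma=0$, every regular global minimizer is fixed, whatever its defect.
- If the full blocks $F_l$ are used, every factorization of a rank-$r$ product $M_r/\beta$ is fixed.
- Gradient descent with weight decay has *balanced* fixed points, with $W_{l+1}^\top W_{l+1}=W_lW_l^\top$. There, $B_l$ has eigenvalues $\sigma_i(W)^{2(L-l)/L}$ for $l<L$, and its eigenbasis is arbitrary.

**ReLU layers:** Let $f=\sum_jf_j$ with $f_j(x)=u_j\max(w_j^\top a(x),0)$, where $a(x)$ is the output of arbitrary earlier layers. The Fisher blocks of the weights $w_j$ are
$$F_{jk}=(u_j^\top u_k)\,\mathbb E\big[1\{w_j^\top a>0,\ w_k^\top a>0\}\,aa^\top\big].$$
With the ReLU derivative at zero set to zero, the fixed-point equations of unit-wise MBF in the last two layers are
$$-\nabla_{w_j}\mathcal L=\gamma F_{jj}w_j,\qquad -\nabla_{u_j}\mathcal L=\gamma\,\mathbb E[f\max(w_j^\top a,0)]. \tag{2}$$

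**Proposition 1.** *If (2) holds with $\gamma>0$, then $\mathbb E\langle f_j,f-f_j\rangle=0$ for every $j$. If also $u_j^\top u_k\ge0$ for all $j,k$, then $F_{jk}=0$ whenever $j\ne k$.*

## 4 Linear Convergence

**Assumption 4.1.** $\sigma_r>\sigma_{r+1}$.

**Theorem 2.** *Suppose Assumption 4.1 holds. Consider averaged MBF with any $L\ge2$, any $\gamma>0$ and $0<\eta\le1/(L+2\gamma L^2)$. Let*
$$\max\Big\{\sqrt{1-\eta\gamma},\ \ 1-\eta\beta\Big(1-\frac{\sigma_{r+1}}{\sigma_r}\Big)\Big\}<\rho<1 .$$
*The optimal fixed points have a neighborhood from which the iterates converge to an optimal fixed point, with error $O(\rho^k)$ after $k$ steps.*

Theorem 2 shows that weight decay accelerates MBF. Suppose $M$ has rank $r<d$. Then $\rho$ can be chosen independently of the data. In contrast, let $\gamma=0$ and perturb $W_1$ at a global minimizer by a matrix $Y$ whose rows lie in $\ker M$. To first order, (1) gives $Y\leftarrow(I-\eta B_1/\delta_1)Y$. At a balanced minimizer, $B_1$ has condition number at least $\kappa$, so this map has an eigenvalue of at least $1-\eta r/\kappa$.

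The averaging hypothesis cannot be removed.

**Proposition 2.** *Let $L\ge17$, $\gamma>0$, $d=m=r=2$ and $M=I$. The unit-wise MBF flow has an optimal fixed point at which its linearization has an eigenvalue with positive real part.*

The proofs are in Appendices B and E.

## 5 Global Convergence

The next assumption holds for every linear autoencoder, since then $M=\Sigma^{1/2}$.

**Assumption 5.1.** $M$ has rank $d$.

**Theorem 3.** *Suppose Assumption 5.1 holds, and consider averaged MBF with $L=2$. There is $\gamma_0>0$, depending only on $M$, such that the following hold for $0<\gamma\le\gamma_0$.*

1. *From every regular point with $\|M-W\|<\|M\|$, the flow exists for all time, stays in a compact set of regular points, and approaches the set of fixed points. In particular, $h(t)\to0$.*
2. *Suppose also that $\sigma_1,\dots,\sigma_d$ are distinct. From almost every such point, the flow converges to an optimal fixed point. So does the iteration (1), for all $\eta$ below a threshold that depends on the initial point and on $\gamma$.*

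The initial network only has to do better than the zero network. For almost every $(W_1,W_2)$, this is achieved by multiplying $W_2$ by a small scalar of the right sign. The loss need not decrease along the flow, and $W$ may lose rank on the way. Appendix C constructs a Lyapunov function that handles both difficulties.

Our last result covers both variants, and its constants do not depend on the data.

**Theorem 4.** *Suppose Assumption 4.1 holds and $2\le L\le5$. There are $\gamma_0,C>0$, depending only on $r$, with the following property. If $0<\gamma\le\gamma_0$ and either MBF flow starts at any global minimizer of $\mathcal L$, then $W(t)\to M_r/\beta$, and for every $\varepsilon\in(0,1)$,*
$$h(t)\le\varepsilon\quad\text{for all}\quad t\ge\frac C\gamma\Big(1+h(0)+\log\frac1\varepsilon\Big).$$

At a balanced minimizer, $h(0)\le2Lr\log\kappa$, so the time required is logarithmic in $\kappa/\varepsilon$. The proof is in Appendix D. Both proofs in this section use composite Lyapunov functions, an idea from singular perturbation theory (Saberi and Khalil, 1984).

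## 6 Conclusion and Future Research

The accuracy of a curvature approximation can be produced by the optimizer that uses it. In deep linear networks, MBF with weight decay removes the cross-neuron curvature that it ignores, and spatial averaging makes this outcome stable at every depth. Global convergence beyond two layers remains open, as does the behavior of the kernel-wise mini-blocks used in convolutional layers.

## References

Amari, S., Karakida, R. and Oizumi, M. (2019). Fisher information and natural gradient learning in random deep networks. *AISTATS*.

Arditi, A., Xie, W., Bau, D. and Ziyin, L. (2026). Learning the identity: a case study of how SGD selects among functional decompositions. arXiv:2610.00615.

Arora, S., Cohen, N. and Hazan, E. (2018). On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*.

Bahamou, A., Goldfarb, D. and Ren, Y. (2023). A mini-block Fisher method for deep neural networks. *AISTATS*. arXiv:2202.04124.

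Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis. *Neural Networks* 2.

Benzing, F. (2022). Gradient descent on neurons and its link to approximate second-order optimization. *ICML*.

Bernacchia, A., Lengyel, M. and Hennequin, G. (2018). Exact natural gradient in deep linear networks and its application to the nonlinear case. *NeurIPS*.

Collobert, R. (2004). *Large Scale Machine Learning*. PhD thesis, Université Paris VI.

Dong, Z., Zhang, Y., Yao, J. and Sun, R. (2025). Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809.

Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.

Karakida, R. and Osawa, K. (2020). Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*.

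Lee, J., Simchowitz, M., Jordan, M. and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.

Martens, J. and Grosse, R. (2015). Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*.

Ollivier, Y. (2015). Riemannian metrics for neural networks I: feedforward networks. *Information and Inference* 4.

Saberi, A. and Khalil, H. (1984). Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Transactions on Automatic Control* 29.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Tong, T., Ma, C. and Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR* 22.

Zhang, G., Wang, C., Xu, B. and Grosse, R. (2019). Three mechanisms of weight decay regularization. *ICLR*.

# Supplementary Materials

## A Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** The negative gradients $G_l=U_l^\top EV_{l-1}^\top$ satisfy $G_lW_l^\top=W_{l+1}^\top G_{l+1}$. At a fixed point, $G_l=\gamma D_lW_lA_l$. Since $W_lA_lW_l^\top=A_{l+1}$, we obtain
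$$\big(D_l-W_{l+1}^\top D_{l+1}W_{l+1}\big)A_{l+1}=0,\qquad 1\le l<L. \tag{3}$$
Hence $D_l=W_{l+1}^\top D_{l+1}W_{l+1}$. The matrices $B_l$ obey the same recursion, and $B_L=D_L$. This proves the first condition.

Now consider any regular point with $B_l=D_l$ for all $l$. Each $U_l$ with $l\ge1$ is injective, $W$ has rank $r$, and
$$v_l=U_l^+(M-\beta W)V_{l-1}^+.$$
For $1\le l<L$, $U_l$ has the column space of $W$ and $V_l$ has its row space. Therefore all $v_l$ vanish if and only if $W^\top(M-\beta W)=0$ and $(M-\beta W)W^\top=0$. This is the second condition. ∎

**Proof of Proposition 1.** By homogeneity, $w_j^\top\nabla_{w_j}\mathcal L=u_j^\top\nabla_{u_j}\mathcal L$. Substituting (2) gives $\mathbb E\|f_j\|^2=\mathbb E\langle f_j,f\rangle$, that is,
$$\sum_{k\ne j}(u_j^\top u_k)\,\mathbb E\big[\max(w_j^\top a,0)\max(w_k^\top a,0)\big]=0.$$
Under the sign condition, every term vanishes. So either $u_j^\top u_k=0$ or no sample activates both units. In both cases $F_{jk}=0$. ∎

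## B Proof of Theorem 2

**Symmetry.** Let $g_1,\dots,g_{L-1}$ be positive multiples of orthogonal $r\times r$ matrices, and let $g_0,g_L$ be identities. The averaged update commutes with the action $W_l\mapsto g_lW_lg_{l-1}^{-1}$. On regular points this action is free and proper, because $g_l=(g_lV_l)V_l^+$ is recovered continuously from a point and its image. The quotient $\mathcal X$ is therefore a smooth manifold, and both the flow and the iteration descend to it.

At a fixed point, choose orthonormal input and output bases such that $M=\mathrm{Diag}(S,S')$ and $\beta W=\mathrm{Diag}(S,0)$. Here $S$ is $r\times r$ diagonal with entries $s_i>0$, and $S'$ is rectangular diagonal with entries $s_j'\ge0$. Since $U_l^\top U_l=\delta_lI$, the action brings each $U_l$ with $1\le l<L$ to $[I;0]$, where a semicolon denotes vertical stacking. Thus the fixed points with a given product form a single orbit.

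**Linearization.** Write nearby points as
$$W_1=\beta^{-1}[(I+X_1)S,\ Y],\qquad W_l=I+X_l\ \ (1<l<L),\qquad W_L=[I+X_L;\ Z].$$
Let $X_{<l}$, $X_{>l}$ and $X_\bullet$ be the sums of the $X_j$ over $j<l$, over $j>l$ and over all $j$. To first order,
$$E=\begin{pmatrix}(\gamma I-X_\bullet)S/\beta&-Y/\beta\\-ZS/\beta&S'\end{pmatrix},$$
$$V_{l-1}^+=\beta\,[S^{-1}(I-X_{<l});\ Y^\top S^{-2}]\quad(l>1),$$
$$\delta_l^{-1}U_l^\top=\big[I+X_{>l}^\top-\tfrac2r(\operatorname{tr}X_{>l})I,\ Z^\top\big]\quad(l<L).$$
Let $\pi$ be the orthogonal projection onto traceless symmetric matrices. Substitution in (1) gives the linearized flow
$$\dot X_l=-\beta X_\bullet+2\gamma\,\pi(X_{>l}),\qquad \dot Y=\beta(Z^\top S'-Y),\qquad \dot Z=\beta(S'Y^\top S^{-2}-Z).$$
It splits into three parts.

(a) The pairs $(Y_{ij},Z_{ji})$ have eigenvalues $-\beta(1\pm s_j'/s_i)$. Unpaired entries have eigenvalue $-\beta$.

(b) On each coordinate of $\ker\pi$, the $L$ layers evolve by the matrix $-\beta\mathbf 1\mathbf 1^\top$, whose eigenvalues are $-\beta L$ and $0$. Zero has total multiplicity $(L-1)\dim\ker\pi$, which is the dimension of the orbit.

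(c) On each coordinate of the range of $\pi$, the layers evolve by $\mathsf A=-\mathbf 1\mathbf 1^\top+\gamma\mathsf S$. Here $\mathsf S_{lj}=1$ for $j>l$ and $\mathsf S_{lj}=-1$ otherwise. Since $\mathsf S+\mathsf S^\top=-2I$ and $\|\mathsf S\|=L$,
$$x^\top\mathsf Ax=-(\mathbf 1^\top x)^2-\gamma\|x\|^2,\qquad \|\mathsf Ax\|^2\le2L(\mathbf 1^\top x)^2+2\gamma^2L^2\|x\|^2 .$$
As $\eta L\le1$ and $2\eta\gamma L^2\le1$, it follows that $\|(I+\eta\mathsf A)x\|^2\le(1-\eta\gamma)\|x\|^2$.

**Convergence.** At an optimal fixed point, $s_j'/s_i\le\sigma_{r+1}/\sigma_r$. Also $2\eta\beta\le\eta\beta L\le1$. The zero eigenvalues in (b) belong to the orbit and disappear on $\mathcal X$. The Jacobian of the iteration on $\mathcal X$ therefore has spectral radius less than $\rho$.

In local coordinates $\xi$ centered at the optimal class, we get $\|\xi_k\|\le C\rho^k\|\xi_0\|$ for small $\xi_0$. Near a fixed point, the steps in the original variables are $O(\|\xi_k\|)$. They are summable, so the weights stay nearby and converge with error $O(\rho^k)$. ∎

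For later use, note that the neighborhood of attraction can be chosen independently of small $\eta$. Let $\bar v$ be the induced vector field and $\mathsf J$ its Jacobian at $0$, and let $H\succ0$ solve $\mathsf J^\top H+H\mathsf J=-I$. The induced iteration is $\xi\mapsto\xi+\eta\bar v(\xi)+O(\eta^2\|\xi\|^2)$. On a fixed small sublevel set, $\xi^\top H\xi$ therefore contracts by a factor $1-c\eta$ per step, and decays exponentially along the flow.

## C Proof of Theorem 3

Write $U=W_2$, $V=W_1$, $\delta=\|U\|^2/r$ and $s=\sigma_d>0$, and put
$$K=UU^\top/\delta,\qquad R=U^\top U/\delta,\qquad P=V^+V.$$
Then $\operatorname{tr}K=\operatorname{tr}R=r$ and $WP=W$. The flow is
$$\dot U=EV^+-\gamma U,\qquad \dot V=\delta^{-1}U^\top E-\gamma V,\qquad \dot W=KE+EP-2\gamma W. \tag{4}$$
We assume $\gamma\le1$. The constants $c,C>0$ depend only on $M$.

**Step 1: A conservation law and global existence.** By (4), both $\log\det(VV^\top)$ and $r\log\delta$ have derivative $2\delta^{-1}\operatorname{tr}(U^\top EV^+)-2r\gamma$. Hence
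$$\det(VV^\top)/\delta^r\ \text{ is constant.} \tag{5}$$

Let $g=\|M\|^2-\|E\|^2$, so that $g(0)>0$. We have $2\langle E,W\rangle=g-\|W\|^2$ and $\|EP\|^2=\|MP\|^2-g\ge s^2-g$. Thus
$$\dot g\ge2\|EP\|^2-2\gamma g\ge2s^2-2\beta g .$$
It follows that $g\ge\min(g(0),s^2/2)$ throughout, and that $g\ge s^2/4$ for $t\ge1$. In particular $\|E\|\le\|M\|$. Since $g\le2\|M\|\|W\|$, the norm $\|W\|$ is bounded below, and $\|W\|\ge c$ for $t\ge1$.

From $\|W\|\le\sqrt{r\delta}\,\|V\|$ we obtain two facts. First,
$$\|\dot V\|\le\big(r\|M\|/\|W\|+\gamma\big)\|V\|,$$
so $V$ is bounded on bounded time intervals. Second, a bound on $V$ bounds $\delta$ from below. By (5), it then also bounds $\delta$ from above and $\det(VV^\top)$ from below. Thus *a bound on $V$ confines the trajectory to a compact set of regular points*. In particular, the flow exists for all time.

From now on $t\ge1$, so that $\|\dot W\|\le C$ and $\|\dot V\|\le C\|V\|$.

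**Step 2: A corrected residual.** Define
$$\Gamma=2\gamma(I+K)^{-1},\qquad N=E-\Gamma W,$$
$$a=\|NP\|,\qquad b^2=\langle N,KN\rangle,\qquad q=\|R-I\| .$$
Then $a,b,q\le C$, and (4) becomes $\dot W=KN+NP$.

Suppose $\sigma_r(W)\ge s/4$. Then $U$ is injective and $V^+=W^+U$. With $\Pi=UU^+$, we get
$$\dot U=TU,\qquad T=NW^++\gamma(I-K)(I+K)^{-1}\Pi. \tag{6}$$
On the range of $\Pi$, the eigenvalues of $K$ are the eigenvalues $k_1\ge\dots\ge k_r$ of $R$. Also $W^+=PW^+$, so $\|NW^+\|\le Ca$. Hence $\|T\|\le C(a+\gamma q)$. Since $\dot K=TK+KT^\top-\frac2r\operatorname{tr}(TK)K$, we obtain
$$\|\dot\Gamma\|\le C\gamma(a+\gamma q). \tag{7}$$
The matrix $\Gamma$ is positive definite and commutes with $K$. Therefore
$$\frac d{dt}\frac{\|N\|^2}2=-\langle N,(I+\Gamma)(KN+NP)\rangle-\langle NP,\dot\Gamma W\rangle\le-a^2-b^2+C\gamma a(a+\gamma q). \tag{8}$$

**Step 3: A potential for the factorization.** Let $\Omega$ be obtained from $W^\top W$ by raising every eigenvalue below $s^2/4$ to $s^2/4$. This operation is the projection onto a convex set, so it is 1-Lipschitz. Define
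$$\psi=\tfrac12\log\operatorname{tr}(V\Omega^{-1}V^\top)+\tfrac1{4r}\log\det\Omega .$$
Since $cI\preceq\Omega\preceq CI$, Step 1 gives
$$\big|\psi-\log\|V\|\big|\le C,\qquad |\dot\psi|\le C\ \text{ almost everywhere.} \tag{9}$$

Suppose $\sigma_r(W)>s/2$. Then
$$V\Omega^{-1}V^\top=(U^\top U)^{-1},\qquad \det\Omega=(s^2/4)^{d-r}\det(U^\top U)\det(VV^\top).$$
By (5), up to an additive constant,
$$\psi=\tfrac12\log\operatorname{tr}(U^\top U)^{-1}+\tfrac1{4r}\log\det(U^\top U)+\tfrac14\log\delta .$$
Let $\tau=\sum_ik_i^{-1}$. Differentiating along (6) gives
$$\dot\psi=\operatorname{tr}(T\Theta),\qquad \Theta=\frac{\Pi+K}{2r}-\frac{K^+}\tau .$$
On the range of $\Pi$, the eigenvalues of $\Theta$ are $\omega_i=(1+k_i)/(2r)-1/(\tau k_i)$. They are bounded, smooth near $k=\mathbf 1$, and zero at $k=\mathbf 1$. Hence $\|\Theta\|\le Cq$.

Using $\sum_i(1-k_i)=0$, we find
$$\sum_i\omega_i\frac{1-k_i}{1+k_i}=-\frac1\tau\sum_i(1-k_i)\Big(\frac1{k_i(1+k_i)}-\frac12\Big)=-\frac1\tau\sum_i\frac{(1-k_i)^2(2+k_i)}{2k_i(1+k_i)} .$$
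Keep only the term $i=r$, and use $\tau\le r/k_r$ and $q\le\sum_i|1-k_i|\le2r(1-k_r)$. The expression is then at most $-q^2/(8r^3)$. Thus
$$\dot\psi\le Caq-c\gamma q^2. \tag{10}$$

**Step 4: The Lyapunov function.** Let $\chi$ be the continuous piecewise linear function of $\sigma_r(W)$ that rises from $0$ at $s/4$ to $1$ at $s/2$ and is constant elsewhere. The function
$$\Phi=\tfrac12\|E-\chi\Gamma W\|^2+\gamma^2\psi$$
is locally Lipschitz in time. We bound its derivative almost everywhere, for $\gamma$ below a constant depending only on $M$.

If $\sigma_r(W)>s/2$, then (8), (10) and Young's inequality give
$$\dot\Phi\le-a^2-b^2+C\gamma a^2+C\gamma^2aq-c\gamma^3q^2\le-\tfrac12a^2-b^2-\tfrac c2\gamma^3q^2 .$$

If $\sigma_r(W)\le s/2$, some unit vector $x$ in the range of $P$ has $\|Wx\|\le s/2$, while $\|Mx\|\ge s$. Hence $\|EP\|\ge s/2$. The matrix $\chi\Gamma W$ and its derivative are $O(\gamma)$, because (7) applies wherever $\chi\ne0$. By (4) and (9),
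$$\dot\Phi\le-\langle E,\dot W\rangle+C\gamma\le-\|EP\|^2+C\gamma\le-s^2/8 .$$

In both cases,
$$\dot\Phi\le-c\gamma^3(a^2+b^2+q^2).$$
So $\Phi$ is bounded above, and by (9) so is $\|V\|$. By Step 1, the trajectory stays in a compact set of regular points. On this set $\Phi$ is bounded below. Therefore $a^2+b^2+q^2$ is integrable and uniformly continuous in time, and it tends to zero.

At any limit point, $R=I$. Hence $N=M-\beta W$, $NP=0$ and $U^\top N=0$. By Appendix A, the limit point is fixed. This proves the first claim.

**Step 5: Optimality.** If the singular values are distinct, there are finitely many fixed points in $\mathcal X$. The limit set of a trajectory is connected, so the trajectory converges in $\mathcal X$ to one of them. At a non-optimal one, some $s_j'>s_i$, and part (a) of Appendix B gives a positive eigenvalue.

We now argue as in Lee et al. (2016). The center-stable manifold theorem (Shub, 1987, Theorem III.7), applied to the time-one map, gives the following: such an equilibrium has a neighborhood in which all points whose forward orbits remain there lie on a $C^1$ submanifold of positive codimension. The points converging to the equilibrium therefore lie in countably many preimages of this submanifold under flow maps, and form a null set. Its preimage under the quotient map, a submersion, is also null.

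Every other trajectory enters, in finite time, the open neighborhood described at the end of Appendix B. The iteration (1) is the Euler scheme of the flow, so it enters the same neighborhood for all small $\eta$. Both then converge to an optimal fixed point. ∎

## D Proof of Theorem 4

**Reduction.** In singular bases, a global minimizer has $W=\mathrm{Diag}(S,0)$, $W_L=[\ast;0]$ and $W_1=[\ast,0]$. The flow preserves the form of these two factors and does not involve $S'$. Replacing the nonzero block of $W_1$ by its product with $S^{-1}$ changes no $B_l$. We may therefore assume that all matrices are $r\times r$ and that $M=W(0)=I$. All constants now depend only on $r$, and we take $\gamma$ small.

Put
$$K_l=U_lD_l^{-1}U_l^\top,\qquad \bar K=\frac1L\sum_{l=1}^LK_l,\qquad q^2=\sum_{l=1}^L\|K_l-I\|^2.$$
In both variants, $\operatorname{tr}K_l=r$ and $K_L=I$. Thus $I/L\preceq\bar K\preceq rI$.

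From (1), $\dot E=-L(\bar K+\gamma I)E+L\gamma I$. Hence $\|E\|\le L\gamma\sqrt r$ and $W^{-1}=I+O(\gamma)$. Let $\Xi=W^{-1}-I$ and $U_0=W$. Since $V_{j-1}^{-1}=W^{-1}U_{j-1}$, (1) gives
$$\dot U_l=T_lU_l,\qquad T_l=\sum_{j>l}(K_j\Xi-\gamma I),\qquad 0\le l\le L. \tag{11}$$
The $T_l$ are bounded, so the $U_l$ stay invertible and the flow exists for all time.

**The fast variable.** Let $\zeta=\Xi/\gamma-\bar K^{-1}$, $z=\|\zeta\|$ and $\Delta_j=K_j-\bar K$. Then
$$T_l=\gamma\sum_{j>l}\Delta_j\bar K^{-1}+O(\gamma z),\qquad \dot\Xi=-\gamma LW^{-1}\bar K\zeta .$$
The matrix $K_l$ is either $rU_lU_l^\top/\|U_l\|^2$ or the sum of the projections onto the columns of $U_l$. In both cases, $\|\dot K_l\|\le C\|T_l\|\le C\gamma(q+z)$. Since $L\bar K\succeq I$,
$$\frac d{dt}\frac{z^2}2\le-(1-C\gamma)z^2+C\gamma qz. \tag{12}$$

**The defect.** In both variants, $\frac d{dt}\log\det D_l=\operatorname{tr}(D_l^{-1}\dot B_l)=2\operatorname{tr}(K_lT_l)$. On symmetric matrices, define the inner product $\langle X,Y\rangle_*=\operatorname{tr}(XY\bar K^{-1})$. Since $K_l-I=\Delta_l-\Delta_L$,
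$$\dot h=2\sum_{l=1}^L\operatorname{tr}\big((K_l-I)T_l\big)=-\gamma\mathcal Q+O(\gamma qz),\qquad \mathcal Q=-2\sum_{1\le l<j\le L}\langle\Delta_l-\Delta_L,\Delta_j\rangle_* .$$
Let $\alpha=e_L-\mathbf 1/L$ and $\alpha_j'=j-(L+1)/2$. Because $\sum_j\Delta_j=0$,
$$\mathcal Q=\sum_j\|\Delta_j\|_*^2+2\Big\langle\sum_j\alpha_j\Delta_j,\ \sum_j\alpha_j'\Delta_j\Big\rangle_* .$$
The smallest eigenvalue of $I+\alpha\alpha'^\top+\alpha'\alpha^\top$ is
$$1+\alpha^\top\alpha'-\|\alpha\|\|\alpha'\|=\frac{L+1}2-(L-1)\sqrt{\frac{L+1}{12}},$$
which is positive for $2\le L\le5$. Hence $\mathcal Q\ge cq^2$.

Let $\Psi=h+z^2/2$. Combining the bound on $\mathcal Q$ with (12) and Young's inequality gives
$$\dot\Psi\le-c\gamma q^2-z^2/2.$$
Now $h$ is the sum of $k-1-\log k$ over the eigenvalues $k$ of all the $K_l$. So $h\le q^2$ when $q\le1/2$, and in general $q^2\ge\min(h,1/4)$. It follows that
$$\dot\Psi\le-c\gamma\min(\Psi,1),\qquad \Psi(0)\le h(0)+C .$$
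Integration gives the stated time bound. Finally, $h\to0$ and $z\to0$ imply $\Xi\to\gamma I$, that is, $W\to I/\beta$. ∎

## E Proof of Proposition 2

Let $\mathcal I=\{L-4,\dots,L-1\}$. Let $O_l$ be the rotation by $45^\circ$ for $l\in\mathcal I$, let $O_l=I$ for the other $l\ge1$, and let $O_0=I/\beta$. By Theorem 1, the point $U_l=O_l$ is an optimal fixed point.

Perturb it to $U_l=(I+x_{>l}J)O_l$, where $J=\mathrm{Diag}(1,-1)$ and $x_{>l}=\sum_{j>l}x_j$. To first order, $\Xi=\gamma I-\beta(\mathbf 1^\top x)J$. Also $K_l=I+2x_{>l}J$ for $l\in\mathcal I$, and $K_l=I$ otherwise. By (11), these perturbations form an invariant subspace of the linearization, on which
$$\dot x_l=-\beta\,\mathbf 1^\top x+2\gamma\,1\{l\in\mathcal I\}\,x_{>l}.$$

Take $x_l=1$ for $l\notin\mathcal I$ and $x_{L-i}=(1+w)^i$ for $1\le i\le4$. This is an eigenvector with eigenvalue $2\gamma/w$ provided that $2\gamma/w=-\beta\,\mathbf 1^\top x$, that is,
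$$w^5+5w^4+10w^3+10w^2+Lw+2\gamma/\beta=0 .$$
If all roots had nonpositive real part, the Routh–Hurwitz criterion and continuity would make every Hurwitz determinant nonnegative. The third determinant equals $400-25L+10\gamma/\beta$, which is negative for $L\ge17$. So some root $w$, and with it the eigenvalue $2\gamma/w$, has positive real part. ∎

## F Limitations

The convergence results concern linear networks with equal hidden widths, exact gradients and the undamped true Fisher matrix. The practical method of Bahamou et al. uses damping and outer products of mini-batch gradients, and their autoencoder experiments do not use weight decay. With damping $\lambda$, the right side of (3) becomes $\lambda(W_{l+1}^\top W_{l+1}-W_lW_l^\top)$, so exactness is generally lost.

The neighborhood and the implied constant in Theorem 2 may depend on the data, as may $\gamma_0$ in Theorem 3. For ReLU layers, we prove an identity at fixed points, but neither their existence nor convergence to them.
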